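# A Nonsmooth Optimization Approach to Identifying Linear Systems under a Constant Rate of Randomly Timed Sensor Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the identification of a linear system of order $n$, with $n_u$ inputs, whose output sensor fails at independent random times. Faulty samples also enter the regressors, so at a constant fault rate the usual sparse optimization estimators can need exponentially many samples in $n$. We show that a different $\ell_1$ estimator, computed by one linear program, avoids this. It tolerates any fault probability below $1/2$ when the fault values are adversarial, which is optimal, and any probability below $1$ when their signs are independent and fair. For every input independent of the faults, it reconstructs with high probability all but $\tilde O((n_u+1)n^2)$ output samples. The $\ell_1$ error is at most a constant times the dense noise plus $\varepsilon$ times the $\ell_1$ norm of the output. The hidden factors depend on the fault rate, and only polylogarithmically on $1/\varepsilon$ and the record length. No stability margin, pole separation or excitation is assumed. For a noise-free system started at rest, iterating the estimator on the same data converges to the exact parameter vector under a conditioning requirement. For minimal single-input systems with poles in the closed unit disc and a bounded, persistently exciting input, this takes a number of samples polynomial in $n$, the excitation window and the logarithm of a condition number.

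## 1 Introduction

### 1.1 Problem and motivations

Consider a dynamic system observed through an unreliable sensor,

$$
\begin{aligned}
\bar y_t&=\sum_{i=1}^n a_i\bar y_{t-i}+\sum_{i=0}^n b_i^\top u_{t-i}, && n<t\le N,\\
y_t&=\bar y_t+f_t, && 1\le t\le N.
\end{aligned}\tag{1}
$$

The input $u_t\in\mathbb R^{n_u}$ and the measurement $y_t\in\mathbb R$ are known. The true output $\bar y_t$, the errors $f_t$ and the vector $\theta^o$ collecting the $a_i$ and $b_i$ are unknown. We wish to recover $\bar y$ and $\theta^o$ when a fixed proportion of the errors are arbitrarily large.

To describe the errors, give each time $t$ a hidden label $\tau_t$:

- $\tau_t=0$ marks a regular sample, where $f_t$ is ordinary noise;
- $\tau_t=*$ marks a fault with an arbitrary value;
- $\tau_t=+$ and $\tau_t=-$ mark faults with $f_t\ge0$ and $f_t\le0$ respectively.

An error sequence obeying these sign constraints is called *admissible*. It may be chosen with knowledge of the system and of all labels and inputs.

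**Assumption 1.** The input is deterministic. The labels are independent, and for a known $\alpha\in(0,1]$ and every $t$,

$$
\Pr(\tau_t=0)-\Pr(\tau_t=*)-\big|\Pr(\tau_t=+)-\Pr(\tau_t=-)\big|\ge\alpha .
$$

A random input independent of the labels is covered by conditioning. Arbitrary faults of probability $p<1/2$ give $\alpha=1-2p$. Faults of probability $p<1$ with independent fair signs give $\alpha=1-p$.

**Identification from faulty data.** Problem (1) is one of the motivating applications of Bako and Ohlsson [1]. They rewrite it as a regression with sparse equation errors and analyze the least absolute deviation estimator. They observe that the rewriting loses sparsity. Their experiments show much lower recovery rates for dynamic data than for static data, and they ask which systems and inputs produce sufficiently generic regressors.

The loss of sparsity is severe, since one fault spoils up to $n+1$ equations. At a constant fault rate, no choice of input or weights repairs this (Proposition 1). The question is then whether some other convex estimator tolerates a fault rate that does not decrease with the order.

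**Connection to earlier work.** The closest results known to us fall into four groups.

- *Stable systems.* Xu, Bai and Cho [20] correct a constant fraction of outliers for finite impulse response systems with Gaussian inputs. Extending this by truncating an impulse response requires a stability margin. Corrupted observations of stable autoregressions are treated in [3, 17]. The works [11, 12, 21] consider a different model, in which attacks enter the state equation.
- *Systems without input.* Robust spectral estimation is possible under incoherence [6] or frequency separation [10]. Chen and De [5] reach any rate below $1/2$ of randomly located outliers, for integer frequencies, amplitudes bounded below and chosen sampling points. The algebraic decoder of [9] needs no such condition, but corrects a fraction of order $1/n$.
- *Known dynamics.* Chen, Koehler, Moitra and Yau [4] study filtering under randomly timed adversarial sensor faults when the system is given.
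- *No gross errors.* Marginally stable systems can be learned efficiently [2, 18]. These methods combine several past outputs linearly, which again spreads each fault.

**Contributions of this paper.** Under Assumption 1, Theorem 7 shows that one linear program returns a sequence $\hat z$ satisfying, with probability at least $1-\delta$,

$$
\sum_{t\notin E}|\hat z_t-\bar y_t|\le\frac4\alpha\sum_{t:\,\tau_t=0}|f_t|+\varepsilon\|\bar y\|_1 .
$$

The exceptional set $E$ is computed from the input, and

$$
|E|=O\big((n_u+1)\,n^2\alpha^{-4}\log^3(N/\varepsilon)\log^2(N/\delta)\big).
$$

This holds for every input, and simultaneously for all systems of order $n$ and all initial conditions. Thus, for randomly timed faults, cleaning the output requires neither genericity nor input design. To our knowledge, it is the first guarantee for a tractable estimator of unknown input-driven systems with a fault rate independent of the order and no stability margin.

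Recovering $\theta^o$ does require excitation. For a noise-free system started at rest, Theorem 9 gives convergence to the exact parameter vector from a fixed finite record, provided $\varepsilon$ is small compared with the inverse of a condition number. Corollary 10 turns this into a polynomial sample bound for minimal, persistently excited single-input systems with poles in the closed unit disc.

The main step is a fixed bank of filters in which, for any system of order $n$, all but a few channels behave like finite impulse response systems. This replaces the nonconvex constraint on the order by sparsity among the channels.

Several ingredients have antecedents. Approximating a transfer function band by band is standard in frequency-domain identification [16]. Trace bounds for a rank-$n$ projector are used in [15] to construct filters. Reweighting to reduce leverage scores comes from [7]. The probabilistic step follows the symmetrization and contraction method of [8, 19], and adding two $\ell_1$ costs is familiar from corrupted sensing [14].

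**Outline of this paper.** Section 2 constructs the estimator and proves the reconstruction theorem. Section 3 turns to the parameter vector. Section 4 covers equation noise, missing samples and multivariable systems. Section 5 concludes.

### 1.2 Notations

We identify $\mathbb I=\{1,\dots,N\}$ with the integers modulo $N$, and $|s-t|$ denotes cyclic distance. The vector $\mathbf e_t\in\mathbb R^N$ is the unit pulse at time $t$.

*Polynomials.* The cyclic delay is $(qv)_t=v_{t-1}$. A polynomial $Q$ in $q$ and $q^{-1}$ acts on $\mathbb R^N$, and $\|Q\|_p$ is the $p$-norm of its coefficients. We have $\|Qv\|_1\le\|Q\|_1\|v\|_1$ and $\|QQ'\|_1\le\|Q\|_1\|Q'\|_1$.

*Inputs.* The input channels are $u^1,\dots,u^{n_u}\in\mathbb R^N$. We add the artificial channel $u^0=\mathbf e_1$ and set

$$
\mathcal U_s=\operatorname{span}\{q^iu^c:\ |i|\le s,\ 0\le c\le n_u\}.
$$

*Trajectories.* For $n\ge1$, $\mathcal T_n$ is the set of all $\bar y$ satisfying the first line of (1) for some parameter vector. Put $A=1-\sum_i a_iq^i$, and let $B_c$ be the input polynomial of channel $c\ge1$. The sequence $A\bar y-\sum_{c\ge1}B_cu^c$ vanishes for $t>n$, so it equals $B_0u^0$ for some $B_0$ of degree less than $n$. Hence, on the whole cycle,

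$$
A\bar y=\sum_{c=0}^{n_u}B_cu^c,\qquad \deg A,\ \deg B_c\le n. \tag{2}
$$

*Regressors.* For $z\in\mathbb R^N$ and $t>n$, let

$$
x_t(z)=[z_{t-1}\ \cdots\ z_{t-n}\ \ u_t^\top\ \cdots\ u_{t-n}^\top]^\top .
$$

## 2 Nonsmooth optimization for the reconstruction problem

### 2.1 Sparse optimization of equation errors

The estimators of [1] act on the residuals $\phi_t(\theta)=y_t-x_t(y)^\top\theta$, $t>n$. They can require exponentially long records.

**Proposition 1 (Limitation of equation-error estimators).** *Suppose all $a_i$ are nonzero. Let the $f_t$ be independent, equal to zero with probability $1-p$, and otherwise drawn from a density. With probability at least $1-N(1-p)^{n+1}$, the vector $\theta^o$ is not the unique minimizer of $\|\phi(\theta)\|_0$, nor of $\sum_tc_t|\phi_t(\theta)|$ for any weights $c_t\ge0$.*

*Proof.* We have $\phi_t(\theta^o)=f_t-\sum_ia_if_{t-i}$. Almost surely this vanishes only if $f_t=\dots=f_{t-n}=0$. With the stated probability, no residual vanishes. Then the $\ell_0$ cost takes its largest possible value at $\theta^o$, and every weighted $\ell_1$ cost is affine near $\theta^o$. ∎

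### 2.2 A filter bank suited to all systems

Fix $\varepsilon,\delta\in(0,1)$ and define

$$
\begin{gathered}
d=\lceil\log_2(N/\varepsilon)\rceil,\qquad \mu=2^{-d},\qquad L=128\ln\frac{2N^2}{\delta},\qquad \lambda=\frac{\alpha}{100nd},\\
m=\Big\lceil\frac{8L}{d\lambda^2}\Big\rceil,\qquad M=dm,\qquad k=\frac{2000(n_u+1)MdL}{\alpha^2}.
\end{gathered}\tag{3}
$$

The number $k=O((n_u+1)n^2d^3L^2\alpha^{-4})$ will bound the size of the exceptional set. We assume $N>k$ throughout, since otherwise all samples may be declared exceptional. In particular,

$$
n\le M,\qquad 2M+2\le N,\qquad d\ge4,\qquad \mu\le\varepsilon/N,\qquad M\lambda^2\ge8L .
$$

Let $K=\frac1m(1+q+\dots+q^{m-1})$ and $H=K^d=\sum_{i=0}^{M-1}h_iq^i$. The $h_i$ are nonnegative and sum to one. Writing $\operatorname{cas}=\cos+\sin$, define for $j=0,\dots,M-1$

$$
H_j=\sum_{i=0}^{M-1}h_i\operatorname{cas}\Big(\frac{2\pi ij}{M}\Big)q^i,\qquad G_j=\frac{H_j(q^{-1})}{M\|H\|_2^2}.
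$$

**Lemma 2 (Perfect reconstruction).** *We have $\sum_jG_jH_j=1$. Moreover $\|H_j\|_1\le\sqrt2$, $\|G_j\|_1\le\sqrt2$ and $\|G_j\|_2\le\sqrt{2/M}$.*

*Proof.* Since $\operatorname{cas}a\,\operatorname{cas}b=\cos(a-b)+\sin(a+b)$, the sum over $j$ of $\operatorname{cas}(2\pi ij/M)\operatorname{cas}(2\pi i'j/M)$ is $M$ when $i=i'$ and zero otherwise. This gives the identity. The bounds follow from $|\operatorname{cas}|\le\sqrt2$ and $M\|H\|_2^2\ge\|H\|_1^2=1$. ∎

The next lemma says that most of these filters nearly cancel all the poles of any given system. The location and multiplicity of the poles play no role.

**Lemma 3 (Few channels see the poles).** *Let $A$ be a nonzero real polynomial of degree at most $n$. There is a set $J$ with $|J|\le4nd$ such that, for every $j\notin J$,*

$$
H_j=Q_jA+R_j,\qquad \|R_j\|_1\le\sqrt2\,\mu,
$$

*where $Q_j$ and $R_j$ are real polynomials of degree less than $M$.*

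*Proof.* Identify the complex polynomials of degree less than $m$ with $\mathbb C^m$. The multiples of $A$ form a subspace of codimension at most $n$. Let $\Pi$ be the orthogonal projector onto its orthogonal complement.

Put $\iota=\sqrt{-1}$ and $K_j(q)=K(e^{2\pi\iota j/M}q)$. Since $m\le M$, the coefficient vectors satisfy $\sum_jK_jK_j^*=(M/m^2)I$. Therefore

$$
\sum_j\|\Pi K_j\|_2^2=\frac{M}{m^2}\operatorname{tr}\Pi\le\frac{nd}{m}.
$$

Let $J=\{j:\|\Pi K_j\|_2^2>1/(4m)\}$. Then $|J|\le4nd$.

For $j\notin J$, the polynomial $D_j=\Pi K_j$ satisfies $\|D_j\|_1\le\sqrt m\,\|D_j\|_2\le1/2$. Also $A$ divides $K_j-D_j$, and hence divides $K_j^d-D_j^d$, which has degree less than $M$.

Taking real parts coefficientwise, $H_j=\operatorname{Re}\big((1-\iota)K_j^d\big)$. Set $R_j=\operatorname{Re}\big((1-\iota)D_j^d\big)$. Then $\|R_j\|_1\le\sqrt2\,2^{-d}$, and $A$ divides $H_j-R_j$ because $A$ is real. ∎

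By (2), $Q_jA\bar y$ belongs to the known subspace $\mathcal U_{2M}$. So $H_j\bar y$ is extremely close to $\mathcal U_{2M}$ in all but $4nd$ of the $M$ channels.

### 2.3 Enforcing genericity by re-weighting

An element of $\mathcal U_s$ may be concentrated on a few samples, where it cannot be told apart from faults. We lower the weight of such samples. The weights must vary slowly, so that filtering does not distort weighted norms.

**Lemma 4 (Slowly varying weights).** *For every input, one can construct weights $w_t\in(0,1]$ with the following properties.*

- **W1.** *$w_s\le2w_t$ whenever $|s-t|\le M$.*
- **W2.** *For all $t\in\mathbb I$ and $\psi\in\mathcal U_{3M}$,*
$$
w_t^2\psi_t^2\le\frac{\alpha^2}{L}\sum_s(w_s^2+\mu^4)\psi_s^2 .
$$
- **W3.** *The set $E=\{t:w_t<1\}$ has at most $k$ elements and is a union of at most $k/(6M)$ cyclic intervals.*

*Proof.* Start from $w\equiv1$. As long as W2 fails at some $t$, perform the update

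$$
w_s\leftarrow\min\big\{w_s,\ w_t\,2^{|s-t|/M-3}\big\},\qquad s\in\mathbb I, \tag{4}
$$

with the old weights on the right. The function $\log_2w$ remains $1/M$-Lipschitz, so W1 always holds. The update at least halves every $w_s$ with $|s-t|\le M$, because the new value is at most $w_t/4\le w_s/2$.

*Number of updates.* Take a matrix whose columns form an orthonormal basis of $\mathcal U_{4M}$, and denote its rows by $g_s^\top$. Let

$$
V=\sum_s(w_s^2+\mu^4)g_sg_s^\top .
$$

This matrix has order at most $9M(n_u+1)$ and satisfies $\mu^4I\preceq V\preceq2I$. Since $\ln(2/\mu^4)\le3d$, the total decrease of $\ln\det V$ is at most $27dM(n_u+1)$.

Suppose $\psi\in\mathcal U_{3M}$ violates W2 at $t$. For $|i|\le M$, the shifted sequence $q^i\psi$ lies in $\mathcal U_{4M}$ and takes the value $\psi_t$ at time $t+i$. By W1, the shift multiplies $\sum_s(w_s^2+\mu^4)\psi_s^2$ by at most $4$, and $w_{t+i}^2\ge w_t^2/4$. Hence, for every $s$ with $|s-t|\le M$,

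$$
w_s^2\,g_s^\top V^{-1}g_s=\max_{\eta\ne0}\frac{w_s^2(g_s^\top\eta)^2}{\eta^\top V\eta}\ge\frac{\alpha^2}{16L}.
$$

Let $V'$ be the updated matrix. No weight increases, and more than $2M$ of these weights are halved. Concavity of $\ln\det$ gives

$$
\ln\det V'-\ln\det V\le\operatorname{tr}\big(V^{-1}(V'-V)\big)\le-\frac34\cdot2M\cdot\frac{\alpha^2}{16L}.
$$

So there are at most $288(n_u+1)dL/\alpha^2\le k/(6M)$ updates, and W2 holds at the end.

*Size of $E$.* Write $w_t=2^{-h}$ before an update at $t$. The update adds to $E$ the interval $\{s:|s-t|<(h+3)M\}$. By the Lipschitz property, the points with $|s-t|<hM$ were already in $E$. Each update therefore adds at most $6M$ points. ∎

Testing W2 amounts to computing the diagonal of the matrix $P$ in the proof of Lemma 5. Its largest diagonal entry is a weighted and regularized version of the number $r(X)$ of [1], formed from the inputs alone.

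### 2.4 The estimator and its recovery guarantee

Write $W=\operatorname{diag}(w)$ and $\|v\|_w=\|Wv\|_1$. The estimator $\hat z$ is the $z$-component of any solution of

$$
\operatorname*{minimize}_{z\in\mathbb R^N,\ \psi_j\in\mathcal U_{2M}}\quad \|y-z\|_w+\lambda\sum_{j=0}^{M-1}\Big(\|H_jz-\psi_j\|_w+\mu\|\psi_j\|_1\Big). \tag{5}
$$

This is a least absolute deviation problem with $O(N^2)$ unknowns and terms, and hence a linear program. Its coefficient matrix does not involve $y$.

For the analysis, define the seminorms and the norm

$$
\rho_j(v)=\min_{\psi\in\mathcal U_{2M}}\big\{\|H_jv-\psi\|_w+\mu\|\psi\|_1\big\},\qquad
\Omega(v)=\alpha\|v\|_w+\lambda\sum_j\rho_j(v).
$$

Then $\hat z$ minimizes $F(z)=\|y-z\|_w+\lambda\sum_j\rho_j(z)$.

**Lemma 5 (Expansion in short vectors).** *There is a set $\mathcal A\subset\mathbb R^N$ of at most $N^2$ vectors, each of Euclidean norm at most $L^{-1/2}$, such that $Wv\in\operatorname{conv}(\mathcal A\cup-\mathcal A)$ whenever $\Omega(v)\le1$.*

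*Proof.* Let the columns of $U$ form an orthonormal basis of $\mathcal U_{3M}$. Put

$$
Z=WU,\qquad P=Z(Z^\top Z+\mu^4I)^{-1}Z^\top .
$$

Then $0\preceq P\preceq I$, and W2 says that $P_{tt}\le\alpha^2/L$. Each singular value $s$ of $Z$ gives the singular value $s\mu^4/(s^2+\mu^4)$ of $(I-P)Z$. Therefore

$$
\|P\mathbf e_t\|_2^2\le P_{tt}\le\frac{\alpha^2}{L},\qquad \|(I-P)Z\|_2\le\frac{\mu^2}{2}. \tag{6}
$$

Let $\psi_j$ attain the minimum in $\rho_j(v)$, and put $\zeta_j=H_jv-\psi_j$. By Lemma 2,

$$
v=\sum_jG_j\zeta_j+\Psi,\qquad \Psi=\sum_jG_j\psi_j\in\mathcal U_{3M},\qquad \|\Psi\|_1\le\sqrt2\sum_j\|\psi_j\|_1 .
$$

Write $Wv=PWv+(I-P)Wv$, substitute this expression in the second term, and use $W\Psi=ZU^\top\Psi$. We obtain

$$
\begin{aligned}
Wv={}&\sum_t(\alpha w_tv_t)\,\frac{P\mathbf e_t}{\alpha}
+\sum_{j,t}(\lambda w_t\zeta_{j,t})\,\frac{(I-P)WG_j\mathbf e_t}{\lambda w_t}\\
&+\sum_t\Big(\frac{\lambda\mu\Psi_t}{\sqrt2}\Big)\frac{\sqrt2\,(I-P)ZU^\top\mathbf e_t}{\lambda\mu}.
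\end{aligned}
$$

The absolute values of the coefficients in parentheses sum to at most $\Omega(v)$. The vectors they multiply do not depend on $v$, and there are $N(M+2)\le N^2$ of them. We take these vectors as $\mathcal A$.

By (6), those of the first kind have norm at most $L^{-1/2}$. The sequence $G_j\mathbf e_t$ is supported within distance $M$ of $t$. By W1 and Lemma 2, the vectors of the second kind thus have norm at most $2\sqrt{2/M}/\lambda\le L^{-1/2}$. By (6), those of the third kind have norm at most $\mu/(\sqrt2\lambda)$, which is at most $L^{-1/2}$ because $\mu\le M^{-1/2}$. ∎

Associate with each label a function of $x\in\mathbb R$:

$$
\varphi_t(x)=\begin{cases}|x| & \text{if }\tau_t=0,\\ -|x| & \text{if }\tau_t=*,\\ -x & \text{if }\tau_t=+,\\ x & \text{if }\tau_t=-.\end{cases}
$$

These functions are $1$-Lipschitz and positively homogeneous. Assumption 1 gives $\mathbb E\varphi_t(x)\ge\alpha|x|$.

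We use the contraction principle in the following form [13, Theorem 4.12 and inequality (4.20)]. Let $\mathcal S\subset\mathbb R^N$ be bounded, let $\xi_t$ be independent fair signs, and let $\Phi$ be convex and increasing. For fixed $1$-Lipschitz functions $\varphi_t$ vanishing at zero,

$$
\mathbb E\,\Phi\Big(\sup_{s\in\mathcal S}\sum_t\xi_t\varphi_t(s_t)\Big)\le\mathbb E\,\Phi\Big(\sup_{s\in\mathcal S}\sum_t\xi_ts_t\Big). \tag{7}
$$

**Lemma 6 (Regular samples dominate).** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\sum_tw_t\varphi_t(v_t)\ge\alpha\|v\|_w-\tfrac14\Omega(v)\qquad\text{for all }v\in\mathbb R^N. \tag{8}
$$

*Proof.* The set $\mathcal S=\{Wv:\Omega(v)\le1\}$ is bounded and does not depend on the labels. Put

$$
\Xi=\sup_{s\in\mathcal S}\sum_t\big(\mathbb E\varphi_t(s_t)-\varphi_t(s_t)\big).
$$

Let $(\varphi'_t)$ be an independent copy of $(\varphi_t)$, and let $\beta>0$. Then

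$$
\begin{aligned}
\mathbb Ee^{\beta\Xi}
&\le\mathbb E\exp\Big(\beta\sup_{s\in\mathcal S}\sum_t\xi_t\big(\varphi_t'(s_t)-\varphi_t(s_t)\big)\Big)\\
&\le\mathbb E\exp\Big(2\beta\sup_{s\in\mathcal S}\sum_t\xi_t\varphi_t(s_t)\Big)
\le\mathbb E\exp\Big(2\beta\sup_{s\in\mathcal S}\xi^\top s\Big).
\end{aligned}
$$

The first step uses Jensen's inequality and the symmetry of $\varphi_t'-\varphi_t$. The second uses the Cauchy–Schwarz inequality. The third is (7), applied conditionally on the labels.

By Lemma 5, the last supremum is at most $\max_{a\in\mathcal A}|\xi^\top a|$. Since $\mathbb Ee^{2\beta\xi^\top a}\le e^{2\beta^2\|a\|_2^2}$, we get $\mathbb Ee^{\beta\Xi}\le2N^2e^{2\beta^2/L}$. Markov's inequality with $\beta=L/16$ yields

$$
\Pr(\Xi>1/4)\le2N^2e^{-L/128}=\delta .
$$

When $\Xi\le1/4$, inequality (8) follows by homogeneity. ∎

**Theorem 7 (Reconstruction for every system and every input).** *Let Assumption 1 hold, take the parameters (3) with $N>k$, and let $E$ be given by Lemma 4, so that $|E|\le k$. With probability at least $1-\delta$, the following holds simultaneously for all $\bar y\in\mathcal T_n$ and all admissible $f$. Every solution $\hat z$ of (5) with $y=\bar y+f$ satisfies*

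$$
\sum_{t\notin E}|\hat z_t-\bar y_t|\le\frac4\alpha\sum_{t:\,\tau_t=0}|f_t|+\varepsilon\|\bar y\|_1 . \tag{9}
$$

*Proof.* We work on the event (8), which involves neither $\bar y$ nor $f$. Put $v=\hat z-\bar y$ and $\mathcal E=\sum_{t:\tau_t=0}|f_t|$.

*Data term.* At a fault, $|f_t-v_t|-|f_t|\ge\varphi_t(v_t)$. At a regular sample, $|f_t-v_t|-|f_t|\ge\varphi_t(v_t)-2|f_t|$. Since $w_t\le1$,

$$
\|y-\hat z\|_w-\|y-\bar y\|_w\ge\alpha\|v\|_w-\tfrac14\Omega(v)-2\mathcal E. \tag{10}
$$

*Channels outside $J$.* Take $A$ from (2) and $J$ from Lemma 3. For $j\notin J$, the sequence $\psi=Q_jA\bar y=(H_j-R_j)\bar y$ lies in $\mathcal U_{2M}$. Hence

$$
\rho_j(\bar y)\le\|R_j\bar y\|_1+\mu\|(H_j-R_j)\bar y\|_1\le4\mu\|\bar y\|_1. \tag{11}
$$

The triangle inequality then gives

$$
\rho_j(\hat z)-\rho_j(\bar y)\ge\rho_j(v)-8\mu\|\bar y\|_1 .
$$

*Channels in $J$.* Taking $\psi=0$ and using W1, we have $\rho_j(v)\le\|H_jv\|_w\le2\sqrt2\|v\|_w$. Hence

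$$
\rho_j(\hat z)-\rho_j(\bar y)\ge-\rho_j(v)\ge\rho_j(v)-4\sqrt2\|v\|_w .
$$

*Conclusion.* Multiply the channel inequalities by $\lambda$ and add them to (10). Since $4\sqrt2\lambda|J|\le16\sqrt2\lambda nd\le\alpha/4$,

$$
0\ge F(\hat z)-F(\bar y)\ge\tfrac34\Omega(v)-\tfrac\alpha4\|v\|_w-2\mathcal E-8\lambda M\mu\|\bar y\|_1 .
$$

Now $\Omega(v)\ge\alpha\|v\|_w$ and $16\lambda\le\alpha$, so

$$
\|v\|_w\le\frac4\alpha\mathcal E+M\mu\|\bar y\|_1. \tag{12}
$$

Finally, $M\mu\le\varepsilon$ and $w_t=1$ outside $E$. ∎

The estimator needs only an upper bound on the order and a lower bound on $\alpha$. The same proof shows that solving (5) to within $\kappa$ in objective value adds at most $2\kappa/\alpha$ to (9). The last term of (9) is relative to the whole output, so the bound is useful for bounded or polynomially growing outputs but not for exponentially growing ones.

Three features of the theorem are unavoidable for any estimator.

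- *The threshold $1/2$.* Given two trajectories, report one or the other at each time according to a fair coin. These data arise from either trajectory with arbitrary faults of probability $1/2$.
- *Random fault times.* For every input, $\mathcal T_n$ contains both zero and the pulse train of period $n$. A record showing half of the pulses is within $\lceil N/(2n)\rceil$ faults of each. So freely chosen fault times rule out (9) on long records, already at a rate of about $1/(2n)$.
- *An exceptional set.* Let $u^c=\mathbf e_{c(n+1)}$ for $c\ge1$. Then $\mathbf e_t\in\mathcal T_n$ for all $t\le n+n_u(n+1)$. If such a $t$ has label $*$, the record $y=0$ is compatible with both $0$ and $\mathbf e_t$, so $t$ must be exceptional. At a fixed positive rate of arbitrary faults, $k$ is therefore within a factor $\tilde O(n)$ of the best possible.

## 3 Recovery of the parameter vector

### 3.1 Regression on the reconstructed output

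Once the output has been cleaned, the estimator of [1] can be applied to it. Let

$$
T=\{t>n:\ t,t-1,\dots,t-n\notin E\},\qquad
\hat\theta(z)\in\arg\min_\theta\sum_{t\in T}|z_t-x_t(z)^\top\theta| .
$$

We measure excitation by

$$
\sigma=\min_{\|\eta\|_1=1}\sum_{t\in T}|x_t(\bar y)^\top\eta| .
$$

By W3, $|T|\ge N-2k$. Thus $\sigma>0$ whenever any $N-2k$ or more of the fault-free regressors span the parameter space. In the terminology of [1], it suffices that their genericity index be at most $N-2k$.

**Lemma 8 (Parameter error).** *Suppose $\sigma>0$ and $\Delta=\sum_{t\notin E}|z_t-\bar y_t|\le\sigma/2$. Then*

$$
\|\hat\theta(z)-\theta^o\|_1\le\frac{4(1+\|\theta^o\|_1)\,\Delta}{\sigma}.
$$

*Proof.* For every $\eta$,

$$
\sum_{t\in T}|(x_t(z)-x_t(\bar y))^\top\eta|\le\Delta\|\eta\|_1 .
$$

The cost at $\theta^o$ is therefore at most $(1+\|\theta^o\|_1)\Delta$, and the cost at $\hat\theta(z)$ is no larger. For $\eta=\hat\theta(z)-\theta^o$, the triangle inequality gives

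$$
(\sigma-\Delta)\|\eta\|_1\le\sum_{t\in T}|x_t(z)^\top\eta|\le2(1+\|\theta^o\|_1)\Delta .\qquad ∎
$$

Together with Theorem 7, this bounds the parameter error for arbitrary initial conditions, as soon as the right side of (9) is at most $\sigma/2$. Without dense noise the error is proportional to $\varepsilon$, while $k$ grows only like $\log^3(1/\varepsilon)$.

### 3.2 Exact recovery by iteration

The event in Theorem 7 is uniform over systems. We may therefore subtract a fitted model and reuse the same data.

In this subsection the system starts at rest: $u_t=0$ and $\bar y_t=0$ for $t\le0$, and the recursion in (1) holds for all $t\ge1$. Regressors and polynomials now use these zero initial values. Let $S(\theta)\in\mathbb R^N$ be the output simulated from rest with parameter $\theta$.

Let $\mathcal D(y)$ denote a solution $\hat z$ of (5), with $n$ replaced by $2n$ in (3). The quantities $k$, $E$, $T$ and $\sigma$ refer to the resulting weights. Starting from $\theta^{(0)}=0$, iterate

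$$
z^{(r)}=S(\theta^{(r)})+\mathcal D\big(y-S(\theta^{(r)})\big),\qquad \theta^{(r+1)}=\hat\theta(z^{(r)}). \tag{13}
$$

Each step solves two linear programs. Let $\Gamma_s\ge1$ be the sum of the absolute values of the first $s$ coefficients of the power series $1/A$. Define

$$
Y=\max\{\|\bar y\|_1,\|u^1\|_1,\dots,\|u^{n_u}\|_1\},\qquad
\chi=\frac{(1+\|\theta^o\|_1)\,\Gamma_NY}{\sigma}.
$$

**Theorem 9 (Exact recovery).** *Let Assumption 1 hold and $N>k$. Suppose the system starts at rest, $f$ is admissible and vanishes at regular samples, $\sigma>0$, and $\varepsilon\le1/(16\chi)$. Then, with probability at least $1-\delta$,*

$$
\|\theta^{(r)}-\theta^o\|_1\le\frac{2^{-r-1}}{\Gamma_N}\qquad\text{for all }r\ge1 .
$$

*Proof.* We work on the event of Theorem 7 for order $2n$. Put $v^{(r)}=\bar y-S(\theta^{(r)})$. If $A'$ and $B_c'$ are the polynomials of $\theta^{(r)}$, then

$$
AA'v^{(r)}=\sum_{c\ge1}(A'B_c-AB_c')u^c .
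$$

Hence $v^{(r)}\in\mathcal T_{2n}$. Since $y-S(\theta^{(r)})=v^{(r)}+f$, Theorem 7 gives

$$
\sum_{t\notin E}|z^{(r)}_t-\bar y_t|\le\varepsilon\|v^{(r)}\|_1 .
$$

If $\|v^{(r)}\|_1\le Y$, the right side is at most $\sigma/16$. Lemma 8 then yields

$$
\|\theta^{(r+1)}-\theta^o\|_1\le\frac{\|v^{(r)}\|_1}{4\Gamma_NY}. \tag{14}
$$

As $v^{(0)}=\bar y$, the claim holds for $r=1$.

Suppose it holds for some $r\ge1$, and let $\eta=\theta^{(r)}-\theta^o$. Subtracting the two recursions gives

$$
(Av^{(r)})_t=-x_t\big(S(\theta^{(r)})\big)^\top\eta,\qquad 1\le t\le N .
$$

Therefore $\|v^{(r)}\|_1\le\Gamma_N(Y+\|v^{(r)}\|_1)\|\eta\|_1$. Since $\Gamma_N\|\eta\|_1\le1/4$, we get

$$
\|v^{(r)}\|_1\le2\Gamma_NY\|\eta\|_1\le Y .
$$

By (14), $\|\theta^{(r+1)}-\theta^o\|_1\le\|\eta\|_1/2$. ∎

Only the logarithm of $\chi$ enters $k$. This allows repeated poles on the unit circle, as the following corollary shows.

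**Corollary 10 (Polynomial sample size without a stability margin).** *Let Assumption 1 hold, with $f$ admissible and zero at regular samples. Consider a single-input system started at rest, with all poles in the closed unit disc and $|u_t|\le1$. Suppose that, for known $\gamma\in(0,1]$ and $\ell\ge1$:*

1. *$\|\theta^o\|_1\le1/\gamma$;*
2. *$\|\tilde AB_1+\tilde BA\|_1\ge\gamma(\|\tilde A\|_1+\|\tilde B\|_1)$ for all polynomials $\tilde A,\tilde B$ of degree at most $n$ with $\tilde A(0)=0$;*
3. *$\sum_{t\in I}|(Qu)_t|\ge\gamma\|Q\|_1$ for every polynomial $Q$ of degree at most $2n$ and every set $I$ of $\ell$ consecutive times in $\{2n+1,\dots,N\}$.*

*Take $\varepsilon=\gamma^5/(64N^{2n+1})$. There is an absolute constant $C$ such that the conclusion of Theorem 9 holds whenever $N\ge2$ and*

$$
N\ge C\,\alpha^{-4}(n^2+\ell)\Big(n\ln N+\ln\frac1\gamma\Big)^3\ln^2\frac N\delta . \tag{15}
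$$

*Proof.* The series $1/A$ is a product of at most $n$ geometric series with ratios of modulus at most one. Hence $\Gamma_N\le N^n$ and $Y\le N^{n+1}/\gamma$.

Here $d=O(n\ln N+\ln(1/\gamma))$. For $C$ large enough, (15) implies

$$
N-k\ge(k/M+1)(2n+\ell).
$$

By W3, the set $\{1,\dots,N\}\setminus E$ then contains $2n+\ell$ consecutive integers. The last $n+\ell$ of them lie in $T$. Let $I$ consist of the last $\ell$.

Given $\eta$, write $s_t=x_t(\bar y)^\top\eta=(\tilde A\bar y+\tilde Bu)_t$, where $\tilde A(0)=0$ and $\|\tilde A\|_1+\|\tilde B\|_1=\|\eta\|_1$. Then $As=(\tilde AB_1+\tilde BA)u$. By conditions 2 and 3,

$$
\|A\|_1\sum_{t\in T}|s_t|\ge\sum_{t\in I}|(As)_t|\ge\gamma^2\|\eta\|_1 .
$$

Since $\|A\|_1\le2/\gamma$, we obtain $\sigma\ge\gamma^3/2$. Thus $\chi\le4N^{2n+1}/\gamma^5$, and Theorem 9 applies. ∎

Condition 2 quantifies minimality: it holds for some $\gamma>0$ whenever $A$ and $B_1$ are coprime and one of them has degree $n$. Condition 3 is persistent excitation of order $2n+1$. A unit pulse train of period $2n+1$ satisfies it with $\ell=2n+1$ for every $\gamma\le1$.

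For fixed $\alpha$, $\ell=O(n^2)$ and $\gamma\ge2^{-O(n)}$, a record of length $\tilde O(n^5)$ suffices. In the setting of Proposition 1, the equation-error estimators need at least $\frac12(1-p)^{-n-1}$ samples to succeed with probability $1/2$.

## 4 Extensions

### 4.1 On the treatment of equation noise and missing samples

**Proposition 11 (Equation noise).** *Suppose a term $e_t$ is added to the recursion in (1) for $t>n$, and set $e_t=0$ for $t\le n$. On the event (8), the bound (9) holds with the additional term $M\Gamma_M\|e\|_1$.*

*Proof.* Equation (2) now holds with $A\bar y-e$ on the left. For $j\notin J$, take $\psi=Q_j(A\bar y-e)\in\mathcal U_{2M}$, so that $H_j\bar y-\psi=R_j\bar y+Q_je$.

The polynomial $Q_j$ has degree less than $M$ and equals the power series $(H_j-R_j)/A$. Hence $\|Q_j\|_1\le\sqrt2(1+\mu)\Gamma_M$, and (11) becomes

$$
\rho_j(\bar y)\le4\mu\|\bar y\|_1+(1+\mu)\|Q_je\|_1\le4\big(\mu\|\bar y\|_1+\Gamma_M\|e\|_1\big).
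$$

The rest of the derivation of (12) is unchanged. ∎

Unlike the gain $4/\alpha$ for measurement noise, this gain depends on the system and can be large.

Lost packets are handled by a fifth label, "missing", which is observed. The corresponding terms are omitted from $\|y-z\|_w$ in (5), and we set $\varphi_t=0$ for this label. With Assumption 1 as written, Lemma 6 and Theorem 7 hold with the same proofs.

### 4.2 Multivariable systems

**Corollary 12 (Several sensors).** *Consider a linear time-invariant system with $n$ states, $n_u$ inputs, $n_y$ outputs and no process noise. Suppose the labels of each sensor satisfy Assumption 1, with arbitrary dependence between sensors. Replace $\delta$ by $\delta/n_y$ in (3), assume $N>k$, and solve (5) for each output. With probability at least $1-\delta$, the bound (9) holds for all outputs and all admissible errors, with a common exceptional set $E$.*

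*Proof.* By the Cayley–Hamilton theorem, each output coordinate lies in $\mathcal T_n$. The weights do not depend on the output. Apply Theorem 7 to each coordinate and take a union bound. ∎

No sensor has to be reliable, and all sensors may fail at the same times.

## 5 Conclusion

We have shown that one linear program reconstructs the output of an unknown linear system under a constant rate of randomly timed sensor faults. The reconstruction is accurate up to the dense noise and a prescribed relative error, outside a set of $\tilde O((n_u+1)n^2)$ samples. It holds for every input independent of the faults and up to the optimal rate $1/2$ for adversarial values. For noise-free systems started at rest and sufficiently excited, iteration converges to the exact parameters. The dependence of the tolerable fault rate on the order is thus caused by the equation-error formulation, and is not inherent in convex estimation.

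Three questions remain open. The first is whether $n^2$ can be replaced by $n$; our constants are also large, and we make no claim about performance on short records. The second is exact recovery of real parameters from an unknown initial state, where we obtain only the error bound of Section 3.1. The third is feedback through the faulty sensor, which makes the input depend on the labels and is excluded by Assumption 1.
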